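\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[a4paper,margin=1.32in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbf{T}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\Compex}{\hat{\mathbb{C}}}
\newcommand{\dom}[1]{\mathcal{D}_{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\maxgain}[1]{\overline{\sigma}(#1)}
\newcommand{\mingain}[1]{\underline{\sigma}(#1)}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\SRG}{SRG}
\DeclareMathOperator{\Ann}{Ann}
\DeclareMathOperator{\cl}{cl}

\title[A nearest-point proof for Scaled Relative Graphs]{A Nearest-Point Proof of the Gain Characterisation of Scaled Relative Graphs of Complex Linear Operators}
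\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nauta and Pates showed that, for an increasing sequence of closed linear operators on a complex Hilbert space, the limit of the Scaled Relative Graphs is an intersection of annuli whose radii are limits of maximum and minimum gains. We give a short, self-contained proof. For a finite point outside the limit set, one perturbation of an almost minimising input produces an annulus that misses the point. The proof uses no hyperbolic geometry, no convexity of the numerical range and no separation theorem. It needs complex scalars, but neither closedness of the operators nor completeness of the space.
\end{abstract}

\maketitle

\section{Introduction}

The Scaled Relative Graph (SRG) records the gains and angles of the input-output pairs of an operator as a subset of the complex plane. Ryu, Hannah and Yin~\cite{RHY} devised it to study the convergence of optimisation methods, and Chaffey, Forni and Sepulchre~\cite{CFS} brought it to the analysis of feedback systems.

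For linear operators on complex Hilbert spaces, the closure of the SRG can be recovered from gains alone. Huang, Ryu and Yin~\cite{HRY} used the Beltrami--Klein model of hyperbolic geometry to find the SRGs of normal matrices. Pates~\cite{Pates} showed that in this model the SRG of a bounded operator $\T$ becomes a numerical range. He deduced that its closure is the intersection, over real $\alpha$, of the annuli $\Ann(\T,\alpha)$ with centre $\alpha$ whose radii are the extreme gains of $\T-\alpha\id$ (see \cite[Theorem~1 and (3.5)--(3.7)]{Pates}). Krebbekx et al.~\cite{KBTD} built on this to compute hard SRGs of square real-rational systems. The main theorem of Nauta and Pates~\cite[Theorem~2]{NP} covers unbounded operators and limits. It states that
\begin{equation}\label{eq:main}
\lim_{k\to\infty}\SRG(\T_k)=\bigcap_{\alpha\in\Real}\lim_{k\to\infty}\Ann(\T_k,\alpha)
\end{equation}
whenever the $\T_k$ are closed linear operators on a complex Hilbert space, each extending the one before.

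The proofs that we know of all go through convexity. In~\cite{NP}, the SRG is moved to the unit disc and identified with a numerical range, which is convex by the Toeplitz--Hausdorff theorem. Convexity is then carried to the limit, a separating line is found, and that line is moved back to a circle. The change of model can be avoided by viewing the SRG as a projection of the Davis--Wielandt shell~\cite{Lakos,ZYRQ}, but convexity and separation remain. The convexity theorem carries the main difficulty. Indeed, \eqref{eq:main} in turn implies that the numerical range of a bounded operator has convex closure (Section~\ref{sec:nr}).

Here we prove \eqref{eq:main} without showing that any set is convex, and without relying on any cited result. We attach two Hermitian forms to a point outside the closure of the SRG, and take an input $u$ at which the pair of their values is almost as small as possible. Averaging one inequality over the inputs $u\pm tv$ then gives a gain bound for an arbitrary input $v$. The contribution is this argument. The theorem is that of~\cite{NP}, and Remark~\ref{rem:credit} identifies the ingredients that we borrow. Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:main} contains the proof. The examples in Section~\ref{sec:examples} illustrate its scope and are not needed for it.

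\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}
Let $\Compex=\Comp\cup\{\infty\}$ carry the chordal metric, and put $|\infty-\alpha|=\infty$ for $\alpha\in\Real$. For sets $S_k\subseteq\Compex$, the set $\lim_k S_k$ consists of the limits of sequences with $z_k\in S_k$ for all large $k$. If $S_0\subseteq S_1\subseteq\dots$, then the distance from any point to $S_k$ decreases to its distance from the union. Writing $\cl$ for closure, we therefore have
\begin{equation}\label{eq:lim}
\lim_{k\to\infty}S_k=\cl\bigcup_k S_k.
\end{equation}

Throughout, $\Hs$ is a complex inner product space. A \emph{Hermitian form} is a function $h(x,y)$ that is linear in $x$ and satisfies $h(y,x)=\overline{h(x,y)}$. We abbreviate $h(x,x)$ to $h(x)$, so that for real $t$,
\begin{equation}\label{eq:expand}
h(u\pm tv)=h(u)\pm2t\Re h(u,v)+t^2h(v).
\end{equation}

\subsection{Linear operators and their gains}
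A \emph{linear operator} on $\Hs$ is a linear map $\T:\dom{\T}\to\Hs$ defined on a subspace $\dom{\T}\subseteq\Hs$. It need not be bounded, closed or densely defined. We write $\T_1\preceq\T_2$ when $\T_2$ extends $\T_1$. A \emph{unit input} is a vector $u\in\dom{\T}$ with $\norm{u}=1$. The gains $\maxgain{\T}$ and $\mingain{\T}$ are the supremum and the infimum, in $[0,\infty]$, of $\norm{\T u}$ over the unit inputs. For $\alpha\in\Real$ they define the closed set
\[
\Ann(\T,\alpha)\coloneqq\{z\in\Compex:\mingain{\T-\alpha\id}\le|z-\alpha|\le\maxgain{\T-\alpha\id}\}.
\]

\subsection{Scaled Relative Graphs}
The set $\SRG(\T)\subseteq\Compex$ consists of the points $\norm{\T u}\exp(\pm i\angle(u,\T u))$, where $u$ is a unit input and the angle satisfies $\norm{\T u}\cos\angle(u,\T u)=\Re\langle\T u,u\rangle$. In other words, $u$ contributes exactly the solutions $w$ of
\begin{equation}\label{eq:srg}
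|w|=\norm{\T u},\qquad \Re w=\Re\langle\T u,u\rangle.
\end{equation}
For these points and any real $\alpha$, expanding the squares shows that
\begin{equation}\label{eq:dist}
|w-\alpha|^2=\norm{(\T-\alpha\id)u}^2.
\end{equation}

\section{Recovering the SRG from gains}\label{sec:main}

We treat a single operator first. Since that operator need not be closed, the result for sequences will follow by taking a union.

\begin{theorem}\label{thm:single}
Every linear operator $\T$ on a complex inner product space satisfies
\[
\cl\SRG(\T)=\bigcap_{\alpha\in\Real}\Ann(\T,\alpha).
\]
\end{theorem}

\begin{proof}
We may assume that $\dom{\T}\ne\{0\}$, since otherwise both sides are empty. By \eqref{eq:dist}, every annulus contains $\cl\SRG(\T)$. Given $z\notin\cl\SRG(\T)$, we must find an annulus that misses $z$. If $z=\infty$, then the SRG is bounded, so $\maxgain{\T}<\infty$ and $\Ann(\T,0)$ will do. Let $z$ be finite.

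\smallskip
\emph{Step 1: choose a nearest point.} Consider the Hermitian forms on $\dom{\T}$ given by
\[
p(x,y)=\langle\T x,\T y\rangle-|z|^2\langle x,y\rangle,\qquad
q(x,y)=2(\Re z)\langle x,y\rangle-\langle\T x,y\rangle-\langle x,\T y\rangle,
\]
and let $K\subseteq\Real^2$ be the closure of the set of pairs $(p(u),q(u))$, where $u$ is a unit input. The origin is not in $K$. Otherwise \eqref{eq:srg} would give points $w_n\in\SRG(\T)$ with $|w_n|\to|z|$ and $\Re w_n\to\Re z$, and after conjugating where necessary these would tend to $z$.

Let $(da,db)$ be a point of $K$ nearest to the origin, where $d>0$ and $a^2+b^2=1$. Rotate the forms by setting $f=ap+bq$ and $g=aq-bp$. Then there are unit inputs at which $(f,g)$ is arbitrarily close to $(d,0)$, and by homogeneity
\begin{equation}\label{eq:min}
d\norm{x}^2\le\sqrt{f(x)^2+g(x)^2}\qquad\text{for all }x\in\dom{\T}.
\end{equation}

\smallskip
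\emph{Step 2: perturb.} Fix a unit input $v$. For each $t\in(0,1)$, choose a unit input $u=u_t$ with $(f(u),g(u))$ within $t^4$ of $(d,0)$. Multiplying $u$ by a scalar of modulus one, we may arrange that $\Re g(u,v)=0$. As $t\to0$, the quantity $\norm{\T u}^2=p(u)+|z|^2$ stays bounded, and so does $f(u,v)$ by the Cauchy--Schwarz inequality. Hence \eqref{eq:expand} gives
\[
f(u\pm tv)=d+O(t),\qquad g(u\pm tv)=O(t^2).
\]
Since $\sqrt{f^2+g^2}\le f+g^2/(2f)$ whenever $f>0$, it follows from \eqref{eq:min} that
\[
d\norm{u\pm tv}^2\le f(u\pm tv)+O(t^4).
\]
Averaging over the two signs cancels the cross terms and leaves
\[
d(1+t^2)\le d+t^2f(v)+O(t^4).
\]
Subtract $d$, divide by $t^2$ and let $t\to0$. We obtain
\begin{equation}\label{eq:bound}
ap(v)+bq(v)=f(v)\ge d\qquad\text{for every unit input }v.
\end{equation}

\smallskip
\emph{Step 3: read off the centre.} If $a=0$, replace it by a small positive number. Since $p(v)\ge-|z|^2$, we still have $ap(v)+bq(v)\ge d/2$ for all unit inputs. In either case, setting $\alpha=b/a$ and expanding the squares gives
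\[
a\bigl(\norm{(\T-\alpha\id)v}^2-|z-\alpha|^2\bigr)=ap(v)+bq(v)\ge d/2
\]
for every unit input $v$. Thus $|z-\alpha|<\mingain{\T-\alpha\id}$ if $a>0$, and $|z-\alpha|>\maxgain{\T-\alpha\id}$ if $a<0$. So $z\notin\Ann(\T,\alpha)$.
\end{proof}

The theorem of Nauta and Pates is the case of the next result in which $\Hs$ is complete and every $\T_k$ is closed.

\begin{theorem}\label{thm:main}
If $\T_0\preceq\T_1\preceq\dots$ are linear operators on a complex inner product space, then
\[
\lim_{k\to\infty}\SRG(\T_k)=\bigcap_{\alpha\in\Real}\lim_{k\to\infty}\Ann(\T_k,\alpha).
\]
\end{theorem}

\begin{proof}
Let $\T$ be the linear operator on $\bigcup_k\dom{\T_k}$ that extends every $\T_k$. Its SRG is the increasing union of the sets $\SRG(\T_k)$. Moreover $\SRG(\T_k)\subseteq\Ann(\T_k,\alpha)\subseteq\Ann(\T,\alpha)$, and the last of these sets is closed. Using \eqref{eq:lim}, we get
\begin{equation}\label{eq:chain}
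\cl\SRG(\T)=\lim_{k\to\infty}\SRG(\T_k)\subseteq\bigcap_{\alpha\in\Real}\lim_{k\to\infty}\Ann(\T_k,\alpha)\subseteq\bigcap_{\alpha\in\Real}\Ann(\T,\alpha).
\end{equation}
The two ends are equal by Theorem~\ref{thm:single}.
\end{proof}

The gains of $\T-\alpha\id$ in this proof are the monotone limits of the gains of $\T_k-\alpha\id$. Equality in \eqref{eq:chain} therefore also gives the form of the result that is used for computation in~\cite[Section~4]{NP}.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, a point $z\in\Compex$ lies in $\lim_k\SRG(\T_k)$ if and only if
\[
\lim_{k\to\infty}\mingain{\T_k-\alpha\id}\le|z-\alpha|\le\lim_{k\to\infty}\maxgain{\T_k-\alpha\id}\qquad\text{for all }\alpha\in\Real.
\]
\end{corollary}

\begin{remark}\label{rem:credit}
The link \eqref{eq:dist} between distances and gains is used in~\cite{Pates,NP}. Up to an affine map, the pairs $(p(u),q(u))$ form the conformal range, or real Davis--Wielandt shell, in its parabolic model~\cite{Lakos}. For matrices, $d$ is the Crawford number of the pair $(p,q)$, and \eqref{eq:bound} is a known property of definite pairs~\cite{Stewart,HTV}, usually derived from convexity of the numerical range. Changing the phase of a vector to cancel a cross term is a device from the standard proof of the Toeplitz--Hausdorff theorem~\cite{Halmos}. The principle that local optimality can force global bounds in complex quadratic problems is also familiar in optimisation; see, for example,~\cite[Section~4.2]{WSX}.
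\end{remark}

\begin{remark}
A proof by convexity in the same coordinates would still pick a nearest point and convert a linear bound into an annulus, as in Steps~1 and~3. Between the two, it would have to show that every point of a segment joining two values of $(p,q)$ is attained, pass to the closure, and derive the separating inequality. Step~2 replaces all three by one averaged inequality. It never solves for an input with prescribed values, so it needs neither a connectedness argument nor linear independence of $u$ and $v$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{A union with no closed extension}
The short passage from Theorem~\ref{thm:single} to Theorem~\ref{thm:main} relies on admitting operators that are not closed, even when every $\T_k$ is. Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and define $\T_k$ on the span of $e_0,\dots,e_k$ by $\T_ke_j=e_0$. Each $\T_k$ has a finite-dimensional graph and is therefore closed. The vectors $x_n=(e_1+\dots+e_n)/n$ tend to zero, while the union $\T$ satisfies $\T x_n=e_0$. So $\T$ has no closed extension, and $\maxgain{\T-\alpha\id}=\infty$ for every real $\alpha$. Also
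\[
(\T-\alpha\id)\bigl(e_0+(\alpha-1)x_n\bigr)=\alpha(1-\alpha)x_n\to0,
\]
so $\mingain{\T-\alpha\id}=0$. We conclude that $\lim_k\SRG(\T_k)=\Compex$.

\subsection{Real scalars}
Complex scalars enter the proof only through the choice of phase in Step~2. They cannot simply be dropped, because of the known exceptional behaviour in real dimension two~\cite{HRY,Pates}. View $\Comp$ as a real Euclidean plane and let $\T u=2iu+i\bar u$. A unit input contributes $\T u/u$ and its conjugate, so the SRG consists of the two circles of radius one about $\pm2i$. By \eqref{eq:dist}, the gains of $\T-\alpha\id$ are $|2i-\alpha|\pm1$. The point $2i$ therefore lies in every annulus, but not in the closure of the SRG.

\subsection{The numerical range}\label{sec:nr}
Let $A=B+iC$, where $B$ and $C$ are bounded self-adjoint operators on a complex Hilbert space $\Hs_0$, and let $W(A)=\{\langle Au,u\rangle:\norm{u}=1\}$. Choose $c\in\Real$ so that $C+c\id-B^2$ is positive. On $\Hs_0\oplus\Hs_0$, define the closed operator
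\[
\T(x,0)=\bigl(Bx,(C+c\id-B^2)^{1/2}x\bigr),\qquad\dom{\T}=\Hs_0\oplus\{0\}.
\]
By \eqref{eq:srg}, the map $w\mapsto\Re w+i(|w|^2-c)$ takes the bounded set $\SRG(\T)$ onto $W(A)$, and hence takes its closure onto $\cl W(A)$. By Theorem~\ref{thm:single}, $\cl W(A)$ is the set of points $r+is$ such that $r^2\le s+c$ and
\[
\mingain{\T-\alpha\id}^2\le s+c-2\alpha r+\alpha^2\le\maxgain{\T-\alpha\id}^2\qquad\text{for all }\alpha\in\Real.
\]
Each condition defines a convex set, so $\cl W(A)$ is convex. For matrices $W(A)$ is compact, and this is the Toeplitz--Hausdorff theorem.

\section{Conclusions}

For linear operators on complex inner product spaces, the description of the closure of the SRG by annuli follows from the existence of a nearest point in a closed planar set, together with one second-order estimate. The estimate does not depend on closedness, so an increasing sequence of operators can be replaced by its union. This gives the theorem of Nauta and Pates in full.

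\begin{thebibliography}{99}

\bibitem{CFS}
T.~Chaffey, F.~Forni and R.~Sepulchre, \emph{Graphical nonlinear system analysis}, IEEE Trans. Automat. Control \textbf{68} (2023); arXiv:2107.11272.

\bibitem{Halmos}
P.~R. Halmos, \emph{A Hilbert Space Problem Book}, 2nd ed., Springer, 1982.

\bibitem{HTV}
N.~J. Higham, F.~Tisseur and P.~M. Van Dooren, \emph{Detecting a definite Hermitian pair and a hyperbolic or elliptic quadratic eigenvalue problem, and associated nearness problems}, Linear Algebra Appl. \textbf{351--352} (2002), 455--474.

\bibitem{HRY}
X.~Huang, E.~K. Ryu and W.~Yin, \emph{Scaled relative graph of normal matrices}, arXiv:2001.02061.

\bibitem{KBTD}
J.~P.~J. Krebbekx, E.~Baron-Prada, R.~T\'oth and A.~Das, \emph{Computing the hard scaled relative graph of LTI systems}, arXiv:2511.17297.

\bibitem{Lakos}
G.~Lakos, \emph{The elliptical range theorem for the conformal range}, arXiv:2603.23545.

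\bibitem{NP}
T.~Nauta and R.~Pates, \emph{Computable characterisations of scaled relative graphs of closed operators}, arXiv:2511.08420.

\bibitem{Pates}
R.~Pates, \emph{The scaled relative graph of a linear operator}, arXiv:2106.05650.

\bibitem{RHY}
E.~K. Ryu, R.~Hannah and W.~Yin, \emph{Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry}, Math. Program. \textbf{194} (2022), 569--619.

\bibitem{Stewart}
G.~W. Stewart, \emph{Perturbation bounds for the definite generalized eigenvalue problem}, Linear Algebra Appl. \textbf{23} (1979), 69--85.

\bibitem{WSX}
J.~Wang, M.~Song and Y.~Xia, \emph{On local minimizers of generalized trust-region subproblem}, arXiv:2108.13729.

\bibitem{ZYRQ}
D.~Zhang, X.~Yang, A.~Ringh and L.~Qiu, \emph{The phantom of Davis--Wielandt shell: a unified perspective for graphical stability analysis of MIMO LTI systems}, arXiv:2507.19918.

\end{thebibliography}

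\end{document}
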